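# Sizing the λ-network of a Pretrained Model for Restless Bandits via a Waist Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The pretrained restless bandit model of Zhao et al. runs one shared policy network on every arm. All this network is told about the other arms is one number, produced by a λ-network. We ask how many numbers it needs in order to work zero-shot on arbitrary populations. For horizon $H$ we prove three results. (i) With $k$ outputs and a budget at least logarithmic in $k$, a model can guarantee an $\Omega(k/H)$ fraction of the optimal reward. (ii) Guaranteeing a fraction $\rho\gg(\log H)/H$ requires $\Omega(\rho H/\log\log(8/\rho))$ outputs, for any continuous λ-network and any policy network. (iii) With binary actions and $b$ bits per round, the best fraction is $\tilde\Theta(b/H)$, and it rises to $\tilde\Theta(\sqrt{b/H})$ if the policy network is recurrent. In particular, any fixed fraction of the optimum requires a number of outputs linear in the horizon.

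## 1 Introduction

In a restless multi-arm bandit (RMAB), a planner divides a per-round budget among many independent Markov decision processes, such as the patients of a health program. Zhao et al. [2024] proposed PreFeRMAB, an RMAB model that is trained once and then deployed on unseen arms. Its λ-network reads the whole population and outputs an action charge. A shared policy network scores each arm's actions from that charge and the arm's own state and features. A greedy step then enforces the budget.

This design leaves three questions open.

The first is what it can guarantee. The generalization theorem of Zhao et al. concerns a Lagrangian value, for test arms drawn from the training distribution. It does not cover the budget-feasible policy or a shifted population.

The second is whether one output is enough. Both networks are learned, so the output need not behave like a price. It could be any continuous code for the population, and the known failures of single-price policies do not rule out a better code.

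The third is whether time can substitute for width. At inference the λ-network can be evaluated in every round, so even a narrow output carries a lot of information over an episode.

**This paper contributes the following:**

- We construct a model with $k$ outputs that earns a $k/(32H)$ fraction of the optimum on every instance, up to an arbitrarily small additive error. It needs no indexability, mixing or homogeneity assumption.
- We show that no encoding does much better, regardless of network size or training data. For one output, the best worst-case fraction lies between $1/(32H)$ and $O((\log H)/H)$.
- For binary actions and finite-precision messages, we determine the trade-off up to logarithmic factors, with and without memory in the policy network.

## 2 Related Work

**Prices for RMABs.** Whittle [1988] decoupled the arms with one multiplier. Guha et al. [2010] obtained constant-factor guarantees from one multiplier for structured classes of arms. Ghosh et al. [2023] showed that the Whittle policy can lose a factor equal to the effective horizon. With one multiplier per round, finite-horizon problems admit asymptotically optimal policies [Hu and Frazier, 2017; Brown and Smith, 2020]. Narasimha and Gast [2025] analyze repeated re-solving for heterogeneous arms. The λ-network is due to Killian et al. [2022]. Our construction interpolates between one price and $H$ prices, and our lower bounds also cover messages that are not prices.

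**Coordination by broadcast.** The closest work is that of Cummings et al. [2016], in which an informed coordinator sends one message to all agents. For $H$ coupling constraints, they broadcast a regularized dual solution in $\tilde O(H)$ bits. They also show, for matching, that a fraction $\rho$ requires $\Omega(\rho^4H)$ bits. We borrow their use of regularized duals. We also borrow, from them and from Dobzinski et al. [2014], the idea of hiding useful options among options that compete for a few resources. For RMABs we obtain a linear dependence on $\rho$ in both directions. Our lower bounds allow exact real messages or a new message in every round.

**Dimension of continuous messages.** Message dimension is a classical subject in mechanism design [Mount and Reiter, 1974; Nisan and Segal, 2006], where the agents must also verify the outcome. Calsamiglia treated real-valued broadcasts for exact allocation (see the discussion in Cummings et al.). Wagstaff et al. [2022] and Syed et al. [2026] bound the latent dimension needed to approximate all functions on sets, and Lui et al. [2018] apply waist inequalities to dimensionality reduction. We bound the dimension needed for a specific control task, even when only a small fraction of its optimum is required.

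## 3 Problem Statement

An *environment* consists of:

- finite state and action sets $\mathcal S$ and $\mathcal A$;
- costs $c:\mathcal A\to[0,1]$, with $c(0)=0$ for the passive action and $\max_a c(a)=1$;
- rewards $R:\mathcal S\to[0,1]$ and a discount $\beta\in(0,1]$;
- a horizon $H$, a capacity $N$ and a per-round budget $B$.

An *instance* gives each arm $i$ an initial state and a transition kernel $z_i$, which also serves as its feature. Arms transition independently given their actions. Opt-in decisions are fixed for the episode. Arms that opt out are omitted from all sums, and our hard instances have none. We write $\mathrm{OPT}$ for the maximum of
$$\mathbb E\sum_{t=1}^H\beta^{t-1}\sum_i R(s_{it})\qquad\text{subject to}\qquad\sum_i c(a_{it})\le B\ \text{ in every round.}$$

A *model* is a pair $(\Lambda,\theta)$, chosen for the environment before the instance is known. Round $t$ has three steps.

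1. The λ-network $\Lambda$ computes a message $m_t$ from all features and the entire history, including the current states.
2. Each arm independently draws a score for every action from the law $\theta(t,s_{it},z_i,m_t)$.
3. The (arm, action) pairs are scanned by decreasing score, with ties broken uniformly at random. A pair is accepted if the arm has no action yet and the cost fits the remaining budget.

We write $\mathrm{ALG}$ for the model's expected reward. A model has **width $k$** if $m_t\in\mathbb R^k$ depends continuously on the features. It is a **$b$-bit** model if $m_t\in\{0,1\}^b$, with no continuity required. It is **recurrent** if $\theta$ also sees the earlier messages and the arm's own earlier states and actions, and **memoryless** otherwise.

PreFeRMAB is a memoryless model of width 1. Some restriction such as continuity is needed, since an arbitrary real number can encode the whole instance.

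## 4 Width of a Pretrained Model

We outline the ideas and then state the results. Proofs are in the appendix. Throughout, $C$ denotes a sufficiently large absolute constant.

### 4.1 Key Ideas

**Underspending makes prices sparse:** If total spending is capped at a few rounds' worth of budget, only a few rounds can be full. Only full rounds need a price of their own.

**A shared policy can be crowded out:** In our hard instances each arm needs treatment on a fixed schedule. Every instance contains the same base arms, whose schedules fit together perfectly. It also contains many extra arms whose schedules collide in a hidden set of rounds. If the policy network favors a schedule that has been duplicated in this way, the duplicates exhaust the budget.

**A continuous output is worth few bits:** By Gromov's waist inequality, a single message occurs near a substantial share of the possible hidden sets. No one ranking of the schedules can avoid all of these sets.

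### 4.2 A Flat Price with Sparse Surcharges

For prices $\mu\in\mathbb R^H$ and a temperature $\tau>0$, the soft Bellman recursion [Ziebart, 2010] for an arm with kernel $z$ starts from $V_{H+1}=0$ and sets
$$Q_t(s,a)=\beta^{t-1}R(s)-\mu_tc(a)+\sum_{s'}z(s'|s,a)V_{t+1}(s'),\qquad V_t(s)=\tau\ln\sum_a e^{Q_t(s,a)/\tau}.$$
Its policy is $\pi_t(a|s)=e^{(Q_t(s,a)-V_t(s))/\tau}$. Let $W_i(\mu)$ be arm $i$'s value $V_1(s_{i1})$. With $B_0=B/12$ and $k=2d+1$, define
$$\mathcal L(\lambda,\sigma)=\sum_iW_i(\lambda\mathbf 1+\sigma)+B_0\Big(\frac k2\lambda+\sum_t\sigma_t\Big).$$

> **Algorithm 1: Flat price with surcharges**
>
> 1. $\Lambda$ minimizes $\mathcal L$ over $\lambda\ge0$ and $\sigma\in\mathbb R_{\ge0}^H$. At most $d$ surcharges $\sigma_t$ are nonzero.
> 2. In every round, $\Lambda$ outputs $\lambda$ and the power sums $\sum_t\sigma_tt^j$ for $0\le j<2d$.
> 3. $\theta$ recovers $\sigma$ and samples an action from $\pi_t$ at prices $\lambda\mathbf 1+\sigma$.
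> 4. $\theta$ gives the sampled action score 2, the passive action score 1 if it was not sampled, and all other actions score 0.

The power-sum encoding is classical. It also appears in Deep Sets [Zaheer et al., 2017].

**Proposition 1 (Surcharge guarantee).** *Let $k<2H$ be odd, $B\ge2\log_2(2k)$ and $\epsilon>0$. With $\tau=\epsilon/(NH\ln|\mathcal A|)$, Algorithm 1 is a memoryless model of width $k$, and on every instance*
$$\mathrm{ALG}\ge\frac{k}{32H}\,\mathrm{OPT}-\epsilon .$$

For $k=1$ the message is a single action charge, as in PreFeRMAB. Here the charge is deliberately chosen to leave most of the budget unspent.

### 4.3 A Lower Bound for Every Continuous λ-network

**Proposition 2 (Width lower bound).** *Let $0<\rho\le1/2$ and $k\ge1$ satisfy*
$$\rho H\ge C\big(k\ln\ln(8/\rho)+\ln(1/\rho)\big).$$
*For every $\beta$ there are environments with horizon $H$, three actions, $H+1$ states, arbitrarily large $B$ and $N\le\rho^{-C}HB$, with the following property. Every model of width $k$, recurrent or not, has an instance on which*
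$$\mathrm{ALG}\le\rho\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{OPT}\ge\rho^{C}\beta^{H-1}N .$$

Let $k^*$ be the least width that guarantees a fraction $\rho$, up to arbitrarily small additive error, in all horizon-$H$ environments with large budgets. For $C(\ln H)/H\le\rho\le1/32$, the two propositions give
$$\frac{\rho H}{C\ln\ln(8/\rho)}\ \le\ k^*\ \le\ 32\rho H+2 .$$
For fixed $\rho$ this is $\Theta(H)$. For fixed $\rho$ and $\beta=1$, the loss in Proposition 2 is also a constant per arm, however many arms there are.

*The obstruction lies in the architecture, so more pretraining cannot remove it.* The proof uses only the first round. It holds even if an optimal centralized planner takes over from the second round.

### 4.4 Binary Actions and Recurrent Policy Networks

Proposition 2 uses a cheap action that reaches many arms at once. With binary actions only $B$ arms can be reached per round, and the policy network has time to accumulate messages.

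**Proposition 3 (Binary actions).** *Let $\mathcal A=\{0,1\}$.*

*(a) Let $B$ be an integer with $2\log_2(2H)\le B\le N$, and let $0<\epsilon\le1$. Put $\Gamma=\log_2(2H\ln(eN)/\epsilon)$. For $b\ge C\Gamma$, put $r=\min\{1,b/(\Gamma H)\}$. There are $b$-bit models that achieve, on every instance,*
$$\mathrm{ALG}\ge\frac rC\,\mathrm{OPT}-\epsilon B\quad\text{(memoryless)},\qquad \mathrm{ALG}\ge\frac{\sqrt r}C\,\mathrm{OPT}-\epsilon B\quad\text{(recurrent)}.$$

*(b) Let $0<\rho\le1/2$ and $\rho H\ge C(b+\ln 2H)$. For every $\beta$ there is an environment with $B\ge H$ and $\ln\ln N=O(\ln H)$ in which every memoryless $b$-bit model has an instance with $\mathrm{ALG}\le\rho\,\mathrm{OPT}$ and $\mathrm{OPT}\ge\beta^{H-1}B$. The same holds for recurrent models if instead $b\ge1$ and $\rho^2H\ge Cb$.*

Take $\beta=1$ and $\epsilon=1/H$. Then $\Gamma=O(\log H)$ in the environments of (b), so for $b\ge C\log H$ the two parts agree within a factor $O(\log H)$. The case $b=0$ of (b) bounds every index computed from one arm's state and kernel alone.

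## 5 Conclusion

The worst-case fraction of the optimum that a pretrained RMAB model can guarantee is, up to logarithms, the width of its λ-network divided by the horizon. A flat price with a few surcharges attains this. With binary actions and finite precision, recurrence improves the fraction to its square root.

These results concern what the architecture can represent, and we do not study training. Our hard arms have rigid schedules, so the bounds are consistent with the good empirical results of Zhao et al. The factor $\ln\ln(8/\rho)$ remains open. So does the trade-off when $B/N$ stays constant as $H$ grows: in our constructions $B/N$ is polynomially small in $H$, except in the recurrent case of Proposition 3(b), where it can be exponentially small.

## A Proof of the Surcharge Guarantee

We first show that the greedy step loses little when expected spending is low.

**Lemma 1.** *Let $B\ge2\log_2(2k)$. Consider single-arm policies that, run independently with no budget, have expected rewards $v_i$ and total expected cost $X_t$ in round $t$. Suppose $X_t\le1.1B_0$ for all $t$ and $\sum_tX_t\le1.1kB_0/2$. Scoring their actions as in step 4 of Algorithm 1 gives $\mathrm{ALG}\ge\frac34\sum_iv_i$.*

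*Proof.* Couple the real system with the independent runs. They agree unless the sampled costs exceed $B$ in some round. Let $E_i$ be the event that, in the independent runs, the arms other than $i$ spend less than $B/2$ in every round. Since $B/2+1\le B$, the two systems agree throughout on $E_i$. This event is independent of arm $i$'s run, and rewards are nonnegative. Hence arm $i$ earns at least $v_i\,\mathbb P(E_i)$.

The numbers $r_t=2eX_t/B$ satisfy $r_t\le1/2$ and $\sum_tr_t\le k/4$. The Chernoff bound for sums of independent $[0,1]$ variables gives
$$1-\mathbb P(E_i)\le\sum_tr_t^{B/2}\le\frac k4\,2^{1-B/2}\le\frac14.\qquad\blacksquare$$

*Proof of Proposition 1.* Run arm $i$ alone under $\pi$ at prices $\mu$. Let $v_i$ be its expected reward, $x_{it}$ its expected cost in round $t$, and $e_i\le H\ln|\mathcal A|$ the expected sum of the entropies of its action distributions. We have $V_t=\mathbb E_{\pi_t}Q_t+\tau\,\mathrm{Ent}(\pi_t)\ge\max_aQ_t$. Backward induction therefore gives
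$$W_i=v_i-\langle\mu,x_i\rangle+\tau e_i,\qquad\nabla W_i=-x_i,\qquad W_i\ge v'-\langle\mu,x'\rangle.\tag{1}$$
Here $(v',x')$ are the expected reward and costs under any non-anticipating control of the arm. The passive control shows $W_i\ge0$.

**Sparsity.** Since $W_i\ge0$ and $\mathcal L(0,0)\le NH(1+\tau\ln|\mathcal A|)$, minimizers exist and lie in a compact set independent of the instance. Put $X_t=\sum_ix_{it}$. The first-order conditions are
$$X_t\le B_0\ \ (\text{equality if }\sigma_t>0),\qquad\sum_tX_t\le kB_0/2\ \ (\text{equality if }\lambda>0).\tag{2}$$
Thus at most $\lfloor k/2\rfloor=d$ surcharges are positive. The difference of two such vectors has at most $2d$ nonzero entries. Vandermonde matrices are invertible, so the $2d$ power sums determine $\sigma$.

**Continuity.** Each $W_i$ is strictly convex. To see this, take two distinct price vectors and the last round $t$ in which they differ. At every state their vectors $Q_t(s,\cdot)$ differ by a nonzero multiple of the nonconstant vector $c$. The midpoint convexity inequality for $V_t(s)$ is therefore strict. It stays strict in earlier rounds because log-sum-exp is convex and strictly increasing.

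It follows that all minimizers have the same $\mu=\lambda\mathbf 1+\sigma$. Since $d<H$, we have $\lambda=\min_t\mu_t$, so the minimizer is unique. The unique minimizer of a jointly continuous function over a fixed compact set depends continuously on the parameters. So the message is continuous in the features.

**Value.** Let $(v_i^*,x_i^*)$ describe arm $i$ under an optimal joint policy, and put $\eta=k/(24H)$. By (1) and $W_i\ge0$,
$$\sum_iW_i\ge\eta\sum_i\big(v_i^*-\langle\mu,x_i^*\rangle\big)\ge\eta\,\mathrm{OPT}-\eta B\Big(H\lambda+\sum_t\sigma_t\Big).$$
Now $\eta BH=kB_0/2$ and $\eta B\le B_0$, so $\mathcal L\ge\eta\,\mathrm{OPT}$. At the minimizer, (1) and (2) give $\mathcal L=\sum_i(v_i+\tau e_i)$. Therefore
$$\sum_iv_i\ge\frac{k}{24H}\,\mathrm{OPT}-\tau\sum_ie_i.\tag{3}$$
The last term is at most $\epsilon$, and Lemma 1 applies by (2). ∎

## B Hard Populations

### B.1 Construction

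Fix $p\in[1/H,1/80]$ and a multiple $\ell$ of 4 with $2^{-\ell/2}\le p$ and $H\ge8\ell$. Put
$$q=\Big\lfloor\frac{H-1}{\ell+1}\Big\rfloor,\qquad n=\ell q\ge H/2 .$$
Let $B$ be any positive multiple of $Hq^\ell$, and let $M=qB$. There are two versions:

- three actions with costs $0,1/q,1$, and $J=1$ cohort of arms;
- two actions with costs $0,1$, and $J=q$ cohorts.

In both versions the cheapest non-passive action costs $J/q$. At most $M/J$ arms can therefore be non-passive in one round.

Call rounds $J+1,\dots,J+n$ *slots*, and divide them into $\ell$ blocks of size $q$. A *schedule* is a set containing one slot from each block. Let $\mathcal Y$ be the set of all $q^\ell$ schedules.

The states are $1,\dots,H$ and an absorbing state $\bot$. Every arm starts at 1. State $H$ has reward 1, and all others have reward 0. The kernel $T_{j,y}$, for cohort $j$ and schedule $y$, moves state $t<H$ to $t+1$. It moves to $\bot$ instead in three cases:

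- $t<j$ and the action is not passive;
- $t=j$ and the action is passive;
- $t\in y$ and the action costs less than 1.

State $H$ moves to $\bot$. The kernel $T_\bot$ sends everything to $\bot$. An arm is *living* if it is not at $\bot$. A living arm of cohort $j$ is *enrolled* if it gets a non-passive action in round $j$.

For weights $w\in[0,1]^n$ on the slots, the instance $I(w)$ has two kinds of arms.

**Base arms.** There are $M/(Jq^\ell)$ copies of each $T_{j,y}$. Enrolling one cohort of them costs $B$, and exactly $B$ of them need each slot. Hence
$$\mathrm{OPT}\ge\beta^{H-1}M.\tag{4}$$

**Extra arms.** Put $h(y)=\sum_{t\in y}w_t$, $L=2^{7\ell+2}M/p$, and
$$f_y=L\,q^{-\ell}p^{-h(y)}\min\{1,(h(y)-\ell/4+1)_+\}.$$
Lay intervals $[a_y,a_y+f_y]$ end to end from 0, in a fixed order of $\mathcal Y$. Each cohort $j$ has extra arms $i=1,\dots,\lceil10^\ell L\rceil$, with kernels
$$T_\bot+\sum_y\min\{1,(i-a_y)_+,(a_y+f_y-i)_+\}\,(T_{j,y}-T_\bot).$$
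At most one coefficient is nonzero, so this is a valid kernel. The number of arms does not depend on $w$, and **all features are continuous in $w$**.

### B.2 Dense Families Cannot Avoid a Random Set

For a set $U$ of slots and a family $F\subseteq\mathcal Y$, define
$$Z_U(F)=\sum_{y\in F:\ |y\cap U|\ge\ell/4}q^{-\ell}p^{-|y\cap U|}.$$
This is nondecreasing in $U$. The next lemma is in the spirit of the covering step of Alweiss et al. [2021]. We need a weighted form whose failure probability is exponentially small in $pn$.

**Lemma 2.** *Suppose $|F|\ge2^{-\ell/2}q^\ell$, and let $U$ contain each slot independently with probability $p$. Then*
$$\mathbb P\big(Z_U(F)<2^{-7\ell}\big)\le2^{\ell+1}e^{-pn/512}.$$

*Proof.* We draw a member of $F$ one block at a time. Let $\alpha>0$ be the fraction of completions of the current prefix that lie in $F$. Let $\alpha_x$ be this fraction after appending slot $x$ of the next block. Then $\nu(x)=\alpha_x/(q\alpha)$ is a probability vector.

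Call $x$ *high* if $\alpha_x>4\alpha$ and *middle* if $\alpha/4\le\alpha_x\le4\alpha$. The remaining slots have $\nu$-mass at most $1/4$. We take one of three steps.

- *Rise.* If the high slots have mass at least $1/4$, draw from $\nu$ conditioned on being high.
- *Hit.* Otherwise the middle slots have mass at least $1/2$, so there are at least $q/8$ of them. If at least $pq/16$ of them lie in $U$, draw uniformly from those in $U$.
- *Miss.* Otherwise, draw from $\nu$ conditioned on being middle.

A rise or a miss picks $x$ with probability at most $4\nu(x)$. A hit picks $x$ with probability at most $16/(pq)\le64\nu(x)/p$. The resulting schedule $y$ lies in $F$, and the values of $\nu$ along it multiply to $1/|F|$. Hence
$$\mathbb P(y\mid U)\le2^{6.5\ell}q^{-\ell}p^{-|y\cap U|}.\tag{5}$$

The fraction $\alpha$ starts at $2^{-\ell/2}$ or more and ends at 1. A rise multiplies it by at least 4, and any other step by at least $1/4$. So $\#\text{rises}-\#\text{hits}-\#\text{misses}\le\ell/4$, which gives $\#\text{hits}+\#\text{misses}\ge3\ell/8$.

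The prefix depends on $U$ only through earlier blocks. By the Chernoff bound, each step is a miss with conditional probability at most $e^{-pq/64}$. If $|y\cap U|<\ell/4$, there were more than $\ell/8$ misses. A union bound over their positions gives
$$\mathbb P(|y\cap U|<\ell/4)\le2^\ell e^{-pq\ell/512}.$$

Finally, if $Z_U(F)<2^{-7\ell}$, then (5) gives $\mathbb P(|y\cap U|\ge\ell/4\mid U)\le2^{-\ell/2}\le1/2$. Such sets $U$ therefore have probability at most twice the last display. ∎

### B.3 Crowding Out

**Lemma 3.** *Fix $\theta$. For each cohort $j$, and each value $m$ of the messages that $\theta$ sees in round $j$, there is a family $F_{j,m}\subseteq\mathcal Y$ of size at least $pq^\ell$, independent of $w$, with the following property. Suppose that*

1. *$|\operatorname{supp}w|\le9pn$ and $w=1$ on a set $U$;*
2. *$Z_U(F_{j,m})\ge2^{-7\ell}$ for every $(j,m)$ that can occur on $I(w)$.*

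*Then $\mathrm{ALG}\le40p\,\mathrm{OPT}$ on $I(w)$.*

*Proof.* **Choice of the family.** Break ties by attaching an independent uniform label to each score, and order the resulting *keys* lexicographically. An arm's *bid* is its largest key if that key belongs to a non-passive action, and $-\infty$ otherwise. The passive action always fits the budget. So an arm that gets a non-passive action through some key has a bid at least that large.

In round $j$, all living arms with kernel $T_{j,y}$ have the same state and the same all-passive history. Given the past, their bids are therefore independent with a common law determined by $(j,y,m)$. The labels make this law atomless away from $-\infty$.

Choose $\kappa_y$ so that the bid exceeds $\kappa_y$ with probability exactly $p$. If the bid exceeds $-\infty$ with probability at most $p$, set $\kappa_y=-\infty$ instead. Let $F=F_{j,m}$ consist of the $\lceil pq^\ell\rceil\le2pq^\ell$ schedules with the largest $\kappa_y$, and put $\kappa=\min_{y\in F}\kappa_y$.

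**Many extra arms use this family.** Let $n_1,\dots,n_\ell$ count the slots of $\operatorname{supp}w$ in each block. By the AM–GM inequality,
$$\sum_yf_y\le L\prod_{i=1}^\ell\Big(1+\frac{n_i}{pq}\Big)\le10^\ell L .$$
So the extra arms cover all the intervals, and at least $f_y-3$ of them have kernel exactly $T_{j,y}$. By hypothesis, $\sum_{y\in F}f_y\ge LZ_U(F)\ge4M/p$. At most $M$ arms were non-passive before round $j$. Hence at least $4M/p-3q^\ell-M\ge2M/p$ living extra arms have a kernel $T_{j,y}$ with $y\in F$.

**Few base arms enroll.** Condition on the past at round $j$. A base arm whose schedule is outside $F$ bids above $\kappa$ with probability at most $p$. So in expectation at most $3pM/J$ living base arms of cohort $j$ bid above $\kappa$. If $\kappa=-\infty$, no others can enroll.

If $\kappa\ne-\infty$, each of the extra arms just counted bids above $\kappa$ with probability at least $p$. At least $M$ of them do so, except with probability $e^{-M/4}$. In that case, consider the moment when the scan has passed all keys above $\kappa$. Either all these bids were granted, which exhausts the budget, or one was refused, which leaves less than one unit. In both cases at most $q$ further arms enroll.

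The expected number of enrolled base arms in cohort $j$ is thus at most
$$3pM/J+q+e^{-M/4}M/J\le4pM/J,$$
where we used $M/J\ge B\ge Hq^\ell$ and $p\ge1/H$. Summed over the cohorts, this is $4pM$.

**Few extra arms finish.** If $f_y>0$, then $y$ has at least $\ell/4$ slots in $\operatorname{supp}w$. Every extra arm that reaches state $H$ therefore spends at least $\ell/4$ in those slots. Their total budget is at most $9pnB$, so at most $36pM$ extra arms finish.

Altogether $\mathrm{ALG}\le40p\,\beta^{H-1}M$, and (4) completes the proof. ∎

## C Proof of the Width Lower Bound

We use the following theorem, in which $\gamma_n$ is the standard Gaussian measure and $\mathbb B^n$ is the Euclidean unit ball.

**Gaussian waist inequality** [Gromov, 2003; Klartag, 2017, Theorem 1.1]. *Let $1\le k\le n$ and let $\phi:\mathbb R^n\to\mathbb R^k$ be continuous. There is $m\in\mathbb R^k$ such that $\gamma_n(\phi^{-1}(m)+r\mathbb B^n)\ge\gamma_k(r\mathbb B^k)$ for all $r>0$.*

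*Proof of Proposition 2.* Use the three-action construction with $p=\rho/40$ and $\ell=4\lceil\log_4(1/p)\rceil$. The hypothesis implies $p\ge1/H$, $H\ge8\ell$ and $k\le pn$. Also $N\le2^{O(\ell)}M/p\le\rho^{-C}M$. Together with (4) and $M\le HB$, this gives the stated bounds on $N$ and $\mathrm{OPT}$.

**A Gaussian family of instances.** Choose $u$ with $\gamma_1((u,\infty))=2p$, so that $1\le u\le\sqrt{2\ln(1/p)}$. Put $\delta=1/(6(1+u))$. The Gaussian hazard rate at $x\ge0$ is at most $1+x$, so
$$\gamma_1((u-3\delta,\infty))\le2p\,e^{3\delta(1+u)}\le4p .$$
For $g\in\mathbb R^n$, set $w_t(g)=\min\{1,(g_t-u+2\delta)_+/\delta\}$. Let $\phi(g)$ be the model's first message on $I(w(g))$. This is a continuous map to $\mathbb R^k$.

By the waist inequality, there is a message $m$ for which the set $A=\phi^{-1}(m)+\delta\sqrt k\,\mathbb B^n$ satisfies
$$\gamma_n(A)\ge\gamma_k([-\delta,\delta]^k)\ge(\delta/2)^k.\tag{6}$$
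Let $F=F_{1,m}$ be the family from Lemma 3.

**Two unlikely events.** Draw $g\sim\gamma_n$ and put $G=\{t:g_t>u\}$. Define:

- $E_1$: more than $8pn$ coordinates of $g$ exceed $u-3\delta$;
- $E_2$: $Z_{G\setminus D}(F)<2^{-7\ell}$ for some set $D$ of at most $k$ slots.

The Chernoff bound gives $\mathbb P(E_1)\le e^{-pn}$.

For $E_2$ we use the sprinkling argument of Aizenman et al. [1983]. Keep each element of $G$ independently with probability $1/2$. The resulting set $G'$ contains each slot independently with probability $p$. On $E_2$, it avoids a witness $D$ with conditional probability at least $2^{-k}$, and then $Z_{G'}(F)<2^{-7\ell}$ by monotonicity. By Lemma 2,
$$\mathbb P(E_1\cup E_2)\le2^{k+\ell+2}e^{-pn/512}.$$

This is less than the bound in (6) when $pn/512>k\ln(4/\delta)+(\ell+2)\ln2$. The hypothesis ensures that inequality, because $pn\ge\rho H/80$, $\ln(4/\delta)=O(\ln\ln(8/\rho))$ and $\ell=O(\ln(1/\rho))$.

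**The hard instance.** We can now fix $g\in A$ outside $E_1\cup E_2$, and $g'$ with $\phi(g')=m$ and $\|g-g'\|_2\le\delta\sqrt k$. The set $D=\{t:|g_t-g'_t|>\delta\}$ has at most $k$ elements. Put $w=w(g')$.

The support of $w$ lies in $\{t:g_t>u-3\delta\}\cup D$, which has at most $9pn$ elements. Moreover $w=1$ on $U=G\setminus D$, and $Z_U(F)\ge2^{-7\ell}$. There is only one cohort, and its message on $I(w)$ is $m$. Lemma 3 gives $\mathrm{ALG}\le40p\,\mathrm{OPT}=\rho\,\mathrm{OPT}$. ∎

## D Proof for Binary Actions

*Proof of Proposition 3(a).* **Memoryless models.** We quantize Algorithm 1 for an odd $k\le H$, now with $\tau=\epsilon/(H\ln(eN))$. A Bernoulli variable with mean $x$ has entropy at most $x\ln(e/x)$. By concavity and (2),
$$\tau\sum_ie_i\le\tau\sum_tX_t\ln(eN/X_t)\le\tau HB\ln(eN)=\epsilon B .$$

Next we bound the prices. Since $0\le V_t\le2H$, we have $X_t\le Ne^{(2H-\mu_t)/\tau}$. By (2), each positive coordinate of $(\lambda,\sigma)$ is at most $\mu_t$ for some round with $X_t\ge B_0/(2H)\ge1/(12H)$. It is therefore at most $2H+\tau\ln(12HN)\le5H$.

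Round each coordinate down to a multiple of $\Delta=\tau/(50H^2)$. The flat price and the positions and sizes of the surcharges then take $O(k\Gamma)$ bits. Each $\mu_t$ moves by at most $2\Delta$, so each $Q_t$ and $V_t$ moves by at most $2\Delta H$. The probability of every single-arm trajectory changes by a factor of at most $e^{4\Delta H^2/\tau}<1.1$ in either direction. Lemma 1 and (3) now give
$$\mathrm{ALG}\ge\frac{k}{36H}\,\mathrm{OPT}-\epsilon B.\tag{7}$$
Take the largest odd $k\le H$ whose message fits in $b$ bits. Then $k=\Omega(rH)$.

**Recurrent models.** Put $t_0=\lceil r^{-1/2}\rceil\le H$. In a run of an optimal policy, call an arm *early* if it is activated in the first $t_0$ rounds, and *late* otherwise. Split the arms' expected total reward accordingly as $\mathrm{OPT}=O_{\rm early}+O_{\rm late}$. We give a plan for each part.

For the late part, note that some feasible policy is passive for $t_0$ rounds and earns at least $O_{\rm late}$. It simulates the optimal policy, replaces each early arm by a virtual copy when that arm is first activated, and leaves the real arm passive.

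Now apply the argument for (7) with only the passive action allowed in the first $t_0$ rounds. That argument does not use uniqueness of the minimizer, so it is unaffected. Send the message in pieces during those rounds. This allows $k=\Omega(\min\{H,bt_0/\Gamma\})=\Omega(\sqrt r\,H)$, and earns $\Omega(\sqrt r)\,O_{\rm late}-\epsilon B$.

For the early part, choose $t\le t_0$ so that the arms first activated in round $t$ earn at least $O_{\rm early}/t_0$ in expectation. Keep all arms passive until round $t$. Give each arm an activation score equal to its reward so far plus its best expected remaining reward if it is activated now and faces no budget. Give the passive action score $-1$. The top $B$ arms are activated and then follow their own optimal policies, while all others stay passive.

Couple the passive trajectories with those in the optimal run. That run activates at most $B$ arms for the first time in round $t$. Each has conditional expected total reward at most its score. So this plan earns at least $O_{\rm early}/t_0\ge\sqrt r\,O_{\rm early}/2$.

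The λ-network announces the better plan, together with $t$, using $O(\log 2H)$ bits of its first message. ∎

*Proof of Proposition 3(b).* Use the two-action construction with $p=\rho/40$ and $B=Hq^\ell$. Since $\ell\le H$, we have $\ln\ln N=O(\ln H)$. Let $U$ contain each slot independently with probability $p$, and let $w$ be its indicator.

Suppose there are at most $K$ pairs $(j,m)$. By Markov's inequality and Lemma 2, the hypotheses of Lemma 3 hold for all pairs simultaneously, except with probability at most
$$\tfrac19+K\,2^{\ell+1}e^{-pn/512}.\tag{8}$$

For a memoryless model, $K\le q2^b$. Take $\ell=4\lceil\log_4(1/p)\rceil$. The hypothesis $\rho H\ge C(b+\ln2H)$ gives the conditions of Section B.1 and makes (8) less than 1.

For a recurrent model, $K\le q2^{bq}$. Take $\ell=4\lceil1024b/p\rceil$. The hypothesis $\rho^2H\ge Cb$ gives the conditions of Section B.1 and $q\ge2048/p$. Then $pn/512\ge4bq+2\ell$, so (8) is again less than 1.

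In both cases some $U$ satisfies the hypotheses of Lemma 3. On the resulting instance $\mathrm{ALG}\le\rho\,\mathrm{OPT}$, and $\mathrm{OPT}\ge\beta^{H-1}B$ by (4). ∎
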